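# WELL-POSED SOLUTION SETS AND LOGARITHMIC STABILITY FOR CONVEX SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a set optimization problem is called well-posed if every value that almost dominates its value is close to it in the Hausdorff metric. We consider bounded, continuous, cone-convex objective mappings with weakly compact values, defined on a weakly compact convex set. No strict convexity and no base of the ordering cone are required. We prove that every feasible point is dominated, up to an arbitrarily small error, by a well-posed solution. The well-posed values form an arcwise connected space with trivial homotopy groups, and they are limits of weak Henig proper values whenever the cone has a base. For Lipschitz problems in Hilbert decision spaces, these conclusions hold for the solutions whose modulus of well-posedness is $O\big(\sqrt{\log\log(1/\eta)/\log(1/\eta)}\big)$. Finally, we show that a logarithmic rate is unavoidable. There is an affine Lipschitz problem in Hilbert spaces, ordered by a solid cone with a bounded base, in which every feasible point has modulus at least $c(\log(1/\eta))^{-3}$.

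**Keywords.** Connectedness; Density theorem; Henig proper solution; Set optimization problem; Strict efficiency; Well-posedness.

## 1. Introduction

Proper efficiency was introduced in vector optimization to exclude solutions at which a negligible loss buys a substantial gain [1–3]. Such a notion is useful only if enough proper solutions exist, which is guaranteed by the theorem of Arrow, Barankin and Blackwell [4] and its successors. In infinite dimensions, feasible sets are usually only weakly compact, and the standard results then rely on a bounded base of the ordering cone [3, 5]. Daniilidis, De Bernardi and Miglierina [6] showed what can happen without one. Norm density may fail, and a weakly compact convex subset of $\ell^2$ may have no strictly efficient point. Strict efficiency is the form of properness on which the stability theory of vector optimization is based [7, 8].

Henig proper solutions of set optimization problems were introduced by Huerga, Jiménez and Novo [9]; see also [10]. Han [11] proved that the weak Henig proper solution set is dense and arcwise connected under a strict generalized convexity assumption, and connected under natural quasi cone-convexity. Chen and Han [12] obtained contractibility of the minimal solution set under the same strictness assumption. These theorems require a feasible set that is compact in norm. Two questions therefore arise. Is there a class of stable solutions with density and connectedness properties when the feasible set is only weakly compact? And how stable can such solutions be? For convex single-valued problems, a bounded base always yields solutions at which the gain is at most a constant times the loss (Remark 6.1).

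This paper answers both questions for convex problems, the second up to the power of a logarithm. Let $\omega_x(\eta)$ be the largest gain obtainable from $x$ at a loss of at most $\eta$, where gain and loss are measured by the Hausdorff excess. We call $x$ well-posed if $\omega_x(\eta)\to0$ as $\eta\downarrow0$. We work with bounded, continuous, cone-convex mappings with weakly compact values on a weakly compact convex set.

Our first aim is a one-sided density theorem: every feasible point is almost dominated by a well-posed solution (Theorem 4.1). For Lipschitz problems in a Hilbert decision space, this solution can be chosen so that
$$\omega_x(\eta)=O\Big(\sqrt{\log\log(1/\eta)/\log(1/\eta)}\Big),$$
whatever the image space and the cone may be.

Our second aim is connectedness. The well-posed values form an arcwise connected space in the Hausdorff metric, and all its homotopy groups vanish (Theorem 5.1). As a consequence, a closed convex cone in a reflexive space is normal exactly when every nonempty weakly compact convex set has a strictly efficient point (Corollary 5.1).

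Our third and principal aim is to prove that the logarithm is intrinsic. We construct an affine Lipschitz problem in Hilbert spaces, ordered by the Lorentz cone, such that
$$\omega_x(\eta)\ge c\,(\log(1/\eta))^{-3}$$
for every feasible $x$ and all $\eta\le1/4$ (Theorem 6.1). Hence no notion of proper solution for set optimization can both guarantee existence for such problems and imply a bounded, or even Hölder, trade-off between Hausdorff gain and loss. We do not determine the optimal power of the logarithm.

Several known ideas enter the proofs. The iteration of Section 3 is in the spirit of the Borwein–Preiss principle [13], and Section 5 uses Dugundji's extension construction [14]. The counterexample rests on a lemma about arbitrary decreasing Markov chains (Lemma 6.1). Its proof combines the dyadic decomposition familiar from the triangular projection [15], correlated sampling [16], and Dubins' upcrossing argument [17].

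Section 2 contains the assumptions and elementary lemmas. Section 3 proves a parametric approximation theorem, from which Sections 4 and 5 derive density and connectedness. Section 6 establishes the lower bound.

## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$. Let $C\subseteq Y$ be a closed convex cone with dual cone $C^*$. For nonempty $A,B\subseteq Y$, write $A\le_C^lB$ if $B\subseteq A+C$, and $A\ll_C^lB$ if $B\subseteq A+\operatorname{int}C$. We study the problem
$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in K .$$
For $x,y\in K$, put
$$\ell(x,y)=\sup_{a\in F(x)}\operatorname{dist}(a,F(y)+C),\qquad d(x,y)=\max\{\ell(x,y),\ell(y,x)\}.$$
When $x$ is replaced by $y$, the *loss* is $\ell(x,y)$ and the *gain* is $\ell(y,x)$. The number $d(x,y)$ is the Hausdorff distance between $F(x)+C$ and $F(y)+C$.

The following assumptions are in force throughout.

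- **(A1)** $K\subseteq X$ is nonempty, convex and weakly compact.
- **(A2)** $F:K\to2^Y$ has nonempty weakly compact values, and $F(K)$ is bounded.
- **(A3)** $F$ is $C$-convex: $tF(x)+(1-t)F(y)\subseteq F(tx+(1-t)y)+C$ for $x,y\in K$ and $t\in[0,1]$.
- **(A4)** $d(x_i,x)\to0$ whenever $\|x_i-x\|\to0$ in $K$.

Unless stated otherwise, $K$ carries the norm topology. We call $F$ *$L$-Lipschitz* if $d(x,y)\le L\|x-y\|$ for all $x,y\in K$.

A convex set $\bar B$ is a *base* of $C$ if $C=\operatorname{cone}\bar B$ and $\delta:=\inf_{b\in\bar B}\|b\|>0$. In this case the Henig dilating cones are $C_\varepsilon=\operatorname{cl}\operatorname{cone}(\bar B+\varepsilon B_Y)$, where $0<\varepsilon<\delta$.

**Definition 2.1.** A point $x\in K$ is

(i) an *$l$-minimal solution* if, for $y\in K$, $F(y)\le^l_CF(x)$ implies $F(x)\le^l_CF(y)$;

(ii) [9, 11] a *weak $l$-Henig proper solution* if there is $\varepsilon\in(0,\delta)$ such that, for $y\in K$, $F(y)\ll^l_{C_\varepsilon}F(x)$ implies $F(x)\ll^l_{C_\varepsilon}F(y)$;

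(iii) a *well-posed solution* if $\omega_x(\eta)\to0$ as $\eta\downarrow0$, where
$$\omega_x(\eta)=\sup\{\ell(y,x):y\in K,\ \ell(x,y)\le\eta\};$$

(iv) a *logarithmically well-posed solution* if $\omega_x(\eta)=O(\Lambda(\eta))$ as $\eta\downarrow0$, where
$$\Lambda(\eta)=\sqrt{\log\log(1/\eta)/\log(1/\eta)}.$$

We denote the corresponding solution sets by $E_l$, $H_l$, $S_l$ and $S_l^{\log}$.

**Lemma 2.1.** *The function $\ell$ is bounded and continuous on $K\times K$, and it has the following properties.*

*(i) $\ell(x,z)\le\ell(x,y)+\ell(y,z)$, and $\ell(x,y)=0$ if and only if $F(y)\le_C^lF(x)$.*

*(ii) $\ell(x,\cdot)$ is convex and weakly lower semicontinuous.*

*(iii) If $y=\sum_jt_jy_j$ is a convex combination and $\ell(p,y_j)\le r$ for all $j$, then $\ell(y,p)\ge t_i\ell(y_i,p)-r$ for every $i$.*

*Proof.* By (A2) and (A3), each set $F(x)+C$ is closed and convex. For $w\in C^*$, the function $f_w(x)=\min_{a\in F(x)}w(a)$ is convex by (A3). The dual formula for the distance to a convex set gives
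$$\ell(x,y)=\sup\{f_w(y)-f_w(x):w\in C^*,\ \|w\|\le1\}.\tag{2.1}$$
These facts yield (i) and the convexity in (ii). Boundedness follows from (A2), and continuity from (i) and (A4). A continuous convex function on $K$ is weakly lower semicontinuous. Finally,
$$f_w(p)-f_w(y)\ge\sum_jt_j\big(f_w(p)-f_w(y_j)\big)\ge t_i\big(f_w(p)-f_w(y_i)\big)-r$$
for $w\in C^*$ with $\|w\|\le1$, which proves (iii). □

**Lemma 2.2.** *Let $p,x\in K$, $\eta>0$ and $t\ge1$. Then*

*(i) $\omega_p(t\eta)\le t\,\omega_p(\eta)$;*

*(ii) $\omega_x(\eta)\le\omega_p(\eta+\ell(p,x))+\ell(p,x)$.*

*Proof.* (i) Let $\ell(p,y)\le t\eta$ and $y'=p+(y-p)/t$. By (2.1) and the convexity of $f_w$, we have $\ell(p,y')\le\eta$ and $\ell(y',p)\ge\ell(y,p)/t$.

(ii) If $\ell(x,y)\le\eta$, then $\ell(p,y)\le\eta+\ell(p,x)$ and $\ell(y,x)\le\ell(y,p)+\ell(p,x)$. □

**Remark 2.1.** By Lemma 2.1(i), $S_l^{\log}\subseteq S_l\subseteq E_l$. If $K$ is norm compact, a subsequence argument gives $S_l=E_l$. We shall use repeatedly that
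$$x\in S_l\ \text{ and }\ \ell(x,x_i)\to0\quad\Longrightarrow\quad d(x,x_i)\to0.\tag{2.2}$$

We also need two classical results.

**Lemma 2.3.** [18] *The closed linear span of a weakly compact subset of a Banach space has an equivalent norm $|\cdot|$ such that $2|x|^2+2|x_i|^2-|x+x_i|^2\to0$ implies $x_i\to x$.*

**Lemma 2.4.** (see [19]) *Let $\Omega$ be a metric space of covering dimension at most $n$. Every open cover of $\Omega$ has a subordinate locally finite partition of unity in which at most $n+1$ functions are positive at each point.*

## 3. Continuous Approximation by Well-Posed Solutions

In this section, we show that a finite-dimensional family of feasible points is almost dominated by a continuous family of well-posed solutions.

Apply Lemma 2.3 to $K$, scale the norm so that $|x|\le1$ on $K$, and put
$$\Phi(x)=|x|^2,\qquad \Delta(x,y)=\Phi(x)+\Phi(y)-2\Phi\Big(\frac{x+y}2\Big)\ge0 .$$
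Then $\Delta(x,x_i)\to0$ implies $x_i\to x$. If $X$ is a Hilbert space and $K\subseteq B_X$, we keep the original norm, so that $\Delta(x,y)=\frac12\|x-y\|^2$.

**Lemma 3.1.** *For $y\in K$ and $\rho>0$, the function $\Phi+\rho^{-1}\ell(y,\cdot)$ has a unique minimizer $p=R(y,\rho)$ on $K$. The mapping $R$ is continuous, $\ell(y,p)\le\rho$, and*
$$\Delta(x,p)\le\Phi(x)-\Phi(p)+\rho^{-1}\ell(p,x),\quad\forall x\in K.\tag{3.1}$$

*Proof.* The function $J=\Phi+\rho^{-1}\ell(y,\cdot)$ is weakly lower semicontinuous, so it has a minimizer $p$. From $J(p)\le J(y)\le1$ we get $\ell(y,p)\le\rho$. The inequality $J(p)\le J(\frac{x+p}2)$ and the convexity of $\ell(y,\cdot)$ give
$$\Delta(x,p)\le J(x)-J(p).$$
This proves uniqueness and, by the triangle inequality, (3.1).

Let $(y_i,\rho_i)\to(y,\rho)$ and $p_i=R(y_i,\rho_i)$. The corresponding functions $J_i$ converge to $J$ uniformly on $K$. Hence $J(p_i)\to J(p)$, so $\Delta(p,p_i)\to0$ and $p_i\to p$. □

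**Lemma 3.2.** *Let $\Omega$ be a metric space with $\dim\Omega\le n$, and let $p:\Omega\to K$ and $\rho:\Omega\to(0,\infty)$ be continuous. Then there is a continuous $y:\Omega\to K$ such that, pointwise on $\Omega$,*
$$\ell(p,y)\le3\rho,\qquad \omega_p(\rho)\le(n+1)\big(\ell(y,p)+5\rho\big).$$

*Proof.* For each $s\in\Omega$, choose $y_s\in K$ with
$$\ell(p(s),y_s)\le2\rho(s),\qquad\ell(y_s,p(s))\ge\omega_{p(s)}(2\rho(s))-\rho(s).$$
For $s'$ in a sufficiently small neighborhood $U_s$ of $s$, the number $e=d(p(s),p(s'))$ satisfies
$$2\rho(s)+e\le3\rho(s'),\qquad\rho(s')+e\le2\rho(s),\qquad\rho(s)+2e\le2\rho(s').$$
For such $s'$ we have $\ell(p(s'),y_s)\le3\rho(s')$, and Lemma 2.2(ii) gives
$$\omega_{p(s')}(\rho(s'))\le\omega_{p(s)}(2\rho(s))+e\le\ell(y_s,p(s'))+2\rho(s').\tag{3.2}$$

Let $\{\varphi_i\}$ be a partition of unity as in Lemma 2.4, with $\varphi_i$ vanishing outside $U_{s_i}$, and set $y=\sum_i\varphi_iy_{s_i}$. By convexity, $\ell(p,y)\le3\rho$. At each point, some $\varphi_i$ is at least $1/(n+1)$. For this $i$, Lemma 2.1(iii) yields $\ell(y_{s_i},p)\le(n+1)(\ell(y,p)+3\rho)$. It remains to apply (3.2). □

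**Theorem 3.1.** *Let $\Omega$ be a metric space with $\dim\Omega\le n$, and let $z:\Omega\to K$ and $r:\Omega\to(0,1]$ be continuous. Then there is a mapping $x:\Omega\to S_l$, continuous with respect to $d$, such that*
$$\ell(z(s),x(s))\le r(s),\quad\forall s\in\Omega .$$
*If $X$ is a Hilbert space, $K\subseteq B_X$ and $F$ is $1$-Lipschitz, then $x$ can be chosen so that, with an absolute constant $c_0$,*
$$\omega_{x(s)}(r(s)\eta)\le c_0(n+1)\Lambda(\eta),\quad\forall s\in\Omega,\ \forall\eta\in(0,1/16].\tag{3.3}$$

*Proof.* We suppress the variable $s$ until Step 3. For $j\ge0$, put $\rho_j=r/((j+3)!)^2$. Then $\rho_{j+1}/\rho_j=(j+4)^{-2}\le1/16$.

Let $y_0=z$. Given $y_j$, let $p_j=R(y_j,\rho_j)$, and obtain $y_{j+1}$ by applying Lemma 3.2 to $p_j$ and $\rho_{j+1}$. All these mappings are continuous. Since $\ell(p_j,y_{j+1})\le3\rho_{j+1}$ and $\ell(y_{j+1},p_{j+1})\le\rho_{j+1}$, we have
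$$\ell(p_j,p_{j+1})\le4\rho_{j+1},\qquad\ell(p_j,p_i)\le5\rho_{j+1}\quad(i\ge j).\tag{3.4}$$
Put $d_j=d(p_j,p_{j+1})$. Then $\ell(y_{j+1},p_j)\le\rho_{j+1}+d_j$, so Lemma 3.2 gives
$$\omega_{p_j}(\rho_{j+1})\le(n+1)(d_j+6\rho_{j+1}).\tag{3.5}$$

*Step 1. Convergence.* By (3.1) and (3.4),
$$0\le\Delta(p_{j+1},p_j)\le\Phi(p_{j+1})-\Phi(p_j)+4(j+4)^{-2}.\tag{3.6}$$
Thus the bounded sequence $\{\Phi(p_j)\}$ converges. Let $x\in K$ be a weak cluster point of $\{p_j\}$. Weak lower semicontinuity gives $\Phi(x)\le\lim_j\Phi(p_j)$ and $\ell(p_j,x)\le5\rho_{j+1}$. By (3.1),
$$\Delta(x,p_j)\le\Phi(x)-\Phi(p_j)+5(j+4)^{-2}.$$
Hence $\Delta(x,p_j)\to0$ and $p_j\to x$ in norm. By (A4), $d_j\to0$. Moreover, $\ell(z,x)\le\rho_0+5\rho_1\le r$.

*Step 2. Well-posedness.* Lemma 2.2 and (3.5) give
$$\omega_x(\rho_{j+1})\le\omega_{p_j}(6\rho_{j+1})+5\rho_{j+1}\le6(n+1)(d_j+7\rho_{j+1}).\tag{3.7}$$
The right-hand side tends to zero, so $x\in S_l$.

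*Step 3. Continuity.* Fix $s\in\Omega$. For every $j$,
$$\ell(x(s),x(s'))\le d(x(s),p_j(s))+d(p_j(s),p_j(s'))+5\rho_{j+1}(s').$$
Letting first $s'\to s$ and then $j\to\infty$, we see that $\ell(x(s),x(s'))\to0$ as $s'\to s$. By (2.2), $d(x(s),x(s'))\to0$.

*Step 4. The Hilbert case.* Summing (3.6), we obtain
$$\sum_jd_j^2\le\sum_j\|p_{j+1}-p_j\|^2\le2\Big(1+\frac43\Big)<5 .$$
Also $\sum_j7\rho_{j+1}<1/50$. Since $\omega_x$ is nondecreasing, (3.7) implies, for $N\ge1$,
$$\sqrt N\,\omega_x(\rho_N)\le\Big(\sum_{j=0}^{N-1}\omega_x(\rho_{j+1})^2\Big)^{1/2}\le14(n+1).$$
For $\eta\le24^{-2}$, take the largest $N$ with $((N+3)!)^{-2}\ge\eta$. Then $\log(1/\eta)\le2(N+4)\log(N+4)$, so $N^{-1/2}$ is at most an absolute constant times $\Lambda(\eta)$. For $24^{-2}<\eta\le1/16$, use $\omega_x\le2$. This proves (3.3). □

**Remark 3.1.** If $X$ is superreflexive, Pisier's renorming theorem [20] provides an equivalent norm and $q\ge2$ such that $\Phi=|\cdot|^q$ satisfies $\Delta(x,y)\ge c\|x-y\|^q$. For Lipschitz $F$, the same proof then gives $\omega_{x(s)}(\eta)=O(\Lambda(\eta)^{2/q})$.

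## 4. Density of the Well-Posed Solution Set

In this section, we derive the density results and relate well-posed solutions to weak Henig proper solutions.

**Theorem 4.1.** *The following assertions hold.*

*(i) For every $z\in K$ and $r>0$, there is $x\in S_l$ with $F(z)\subseteq F(x)+C+rB_Y$. In particular, $S_l\ne\emptyset$.*

*(ii) For every $z\in E_l$, there is a point $z'$ in the weak closure of $S_l$ with $F(z')+C=F(z)+C$.*

*If $X$ is a Hilbert space and $F$ is Lipschitz, both assertions hold with $S_l^{\log}$ in place of $S_l$.*

*Proof.* Theorem 3.1, with $\Omega$ a single point, gives $x_i\in S_l$ with $\ell(z,x_i)\to0$. This proves (i). A weak cluster point $z'$ of $\{x_i\}$ satisfies $\ell(z,z')=0$. If $z\in E_l$, then also $\ell(z',z)=0$, which proves (ii).

For the last assertion, rescale the norms so that $K\subseteq B_X$ and $F$ is $1$-Lipschitz. Then apply (3.3), noting that $\Lambda(\eta/r)/\Lambda(\eta)\to1$ as $\eta\downarrow0$ for fixed $r$. □

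**Remark 4.1.** The weak closure in (ii) cannot be replaced by the closure for $d$. Indeed, a weakly compact convex subset of $\ell^2$, ordered by $\ell^2_+$, may have an isolated efficient point that is not strictly efficient [6, Proposition 3.7].

**Theorem 4.2.** *Assume that $C$ has a base, and let $D=\operatorname{diam}F(K)$. For every $x\in K$ and $\varepsilon\in(0,\delta)$, there is $x_\varepsilon\in H_l$, $l$-minimal with respect to $C_\varepsilon$, such that*
$$d(x,x_\varepsilon)\le\max\{\eta_\varepsilon,\omega_x(\eta_\varepsilon)\},\qquad\eta_\varepsilon=\frac{D\varepsilon}{\delta-\varepsilon}.$$
*Consequently, as $\varepsilon\downarrow0$, we have $d(x,x_\varepsilon)\to0$ for $x\in S_l$, and $d(x,x_\varepsilon)=O(\Lambda(\varepsilon))$ for $x\in S_l^{\log}$.*

*Proof.* Assumptions (A1)–(A4) remain valid for $C_\varepsilon$. By Lemma 2.1, the sets $\{y'\in K:F(y')\le^l_{C_\varepsilon}F(y)\}$ are weakly compact. Zorn's lemma therefore gives a point $x_\varepsilon$ that is $l$-minimal for $C_\varepsilon$ and satisfies $F(x)\subseteq F(x_\varepsilon)+C_\varepsilon$. If $F(y)\ll^l_{C_\varepsilon}F(x_\varepsilon)$, minimality yields
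$$F(y)\subseteq F(x_\varepsilon)+C_\varepsilon\subseteq F(y)+\operatorname{int}C_\varepsilon\subseteq F(x_\varepsilon)+\operatorname{int}C_\varepsilon .$$
Thus $x_\varepsilon\in H_l$.

If $c=t(b+\varepsilon u)$ with $t\ge0$, $b\in\bar B$ and $u\in B_Y$, then $\|c\|\ge t(\delta-\varepsilon)$ and $\operatorname{dist}(c,C)\le t\varepsilon$. Hence $\operatorname{dist}(c,C)\le\varepsilon\|c\|/(\delta-\varepsilon)$ for all $c\in C_\varepsilon$. It follows that $\ell(x,x_\varepsilon)\le\eta_\varepsilon$, and so $\ell(x_\varepsilon,x)\le\omega_x(\eta_\varepsilon)$. □

## 5. Connectedness of the Set of Well-Posed Values

In this section, we study the spaces
$$\mathcal S=\{F(x)+C:x\in S_l\},\qquad\mathcal S^{\log}=\{F(x)+C:x\in S_l^{\log}\},$$
equipped with the Hausdorff metric.

**Theorem 5.1.** *The space $\mathcal S$ is arcwise connected, and all its homotopy groups are trivial. If $X$ is a Hilbert space and $F$ is Lipschitz, the same is true of $\mathcal S^{\log}$.*

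*Proof.* Let $n\ge1$, let $\Omega$ be the open Euclidean unit ball of $\mathbb R^n$, and let $g:\partial\Omega\to S_l$ be continuous for $d$. It suffices to extend $g$ to a $d$-continuous mapping $\operatorname{cl}\Omega\to S_l$. The case $n=1$ then gives path connectedness, which in a metric space is equivalent to arcwise connectedness.

Choose a locally finite partition of unity $\{\varphi_i\}$ on $\Omega$ and points $s_i\in\Omega$ such that $\varphi_i(s)>0$ implies $\|s-s_i\|<\frac12(1-\|s_i\|)$. Let $a_i\in\partial\Omega$ be a nearest point to $s_i$. Then $z=\sum_i\varphi_i\,g(a_i)$ is a norm continuous mapping from $\Omega$ to $K$.

Let $a\in\partial\Omega$ and $\varphi_i(s)>0$. Then $1-\|s_i\|\le2(1-\|s\|)\le2\|s-a\|$, and hence $\|a_i-a\|\le4\|s-a\|$. By convexity,
$$\ell(g(a),z(s))\le\sup\{d(g(a),g(a')):a'\in\partial\Omega,\ \|a'-a\|\le4\|s-a\|\},$$
which tends to zero as $s\to a$.

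Apply Theorem 3.1 to $z$ with $r(s)=1-\|s\|$. The resulting $d$-continuous mapping $x:\Omega\to S_l$ satisfies $\ell(g(a),x(s))\to0$ as $s\to a$. Since $g(a)\in S_l$, (2.2) shows that $d(g(a),x(s))\to0$. Thus $x$ extends $g$ continuously.

In the Hilbert case, (3.3) shows after rescaling that $x$ takes its values in $S_l^{\log}$. □

We now specialize to vector optimization. The cone $C$ is *normal* if $(B_Y+C)\cap(B_Y-C)$ is bounded. A point $x$ of a set $K\subseteq Y$ is *strictly efficient* [6, 7] if, for each $\theta>0$, there is $\eta>0$ with $(K-x)\cap(\eta B_Y-C)\subseteq\theta B_Y$.

**Corollary 5.1.** *Let $C$ be a closed convex cone in a Banach space $Y$.*

*(i) If $C$ is normal and $K\subseteq Y$ is nonempty, convex and weakly compact, then the set of strictly efficient points of $K$ is nonempty, weakly dense in the efficient set, and arcwise connected in norm.*

*(ii) If $Y$ is reflexive and every such $K$ has a strictly efficient point, then $C$ is normal.*

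*Proof.* (i) Take $X=Y$ and $F(x)=\{x\}$, so that $\ell(x,y)=\operatorname{dist}(x-y,C)$. By normality, $d$ is equivalent to the norm metric. Hence $S_l$ is the set of strictly efficient points, and Theorems 4.1 and 5.1 apply.

(ii) Suppose that $C$ is not normal. Then there are $b_i,b_i'\in B_Y$ and $c_i,c_i'\in C$ with $b_i+c_i=b_i'-c_i'$ and $\|c_i\|\to\infty$. Let $K=C\cap B_Y$. Since $0$ dominates every point of $K$, only $0$ can be strictly efficient. However, the unit vectors $c_i/\|c_i\|\in K$ lie in $2\|c_i\|^{-1}B_Y-C$, so $0$ is not strictly efficient. □

**Remark 5.1.** These results compare with [11, Theorems 4.1 and 5.2] and [12, Theorem 3.1] as follows.

(i) Norm compactness of $K$ is replaced by weak compactness. No strictness assumption, bounded base or interior point of $C$ is needed.

(ii) On the other hand, we assume $C$-convexity rather than generalized convexity, and Theorem 5.1 concerns values rather than decisions. Thus our theorems do not formally contain those of [11, 12].

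(iii) Corollary 5.1 shows that the absence of strictly efficient points in [6, Proposition 3.3] is caused by the failure of normality.

## 6. Necessity of a Logarithmic Rate

In this section, we construct a problem with no Hölder well-posed solution. The difficulty is caused by convexity: a cheap improvement must exist at every convex combination of the points already constructed. We record these combinations as the transition probabilities of a Markov chain, and we need a Hilbert space estimate that is independent of the chain.

**Lemma 6.1.** *Let $P$ be a stochastic matrix on $\mathbb Z$ with finitely supported rows, such that $P(n,i)=0$ for $i\ge n$. Let $k\ge1$ be an integer and $M=2^k-1$. Then there are vectors $u_n,v_n$ $(n\in\mathbb Z)$ in a Hilbert space such that, with $\bar u_n=\sum_iP(n,i)u_i$,*

*(i) $\langle v_m,u_n-\bar u_n\rangle\ge-1/M$ for all $m,n$;*

*(ii) $\langle v_n,u_n-\bar u_n\rangle\ge1/2$ for all $n$;*

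*(iii) $\|v_n\|=\sqrt k$ and $\|u_n\|\le200k^2$ for all $n$.*

*Proof.* Let $\xi_0>\xi_1>\cdots$ be the Markov chain with matrix $P$. We write $\mathbb P_n$ and $\mathbb E_n$ for its law and expectation when $\xi_0=n$. Put
$$\lambda=8k,\qquad\kappa=\frac1{32k^2}.$$

*Step 1. Random labels.* For $0\le j<k$, define $q_j\in(0,1)$ by $q_j^{2^j}=1/2$, and put
$$\nu_n^j(a)=(1-q_j)\sum_{t\ge0}q_j^t\,\mathbb P_n(\xi_t=a),\quad a\in\mathbb Z .$$
This is a probability measure supported on $\{a\le n\}$, and
$$\nu_n^j(a)\ge q_j\sum_iP(n,i)\,\nu_i^j(a).\tag{6.1}$$

Let $\Pi$ be a Poisson process on $\{0,\dots,k-1\}\times\mathbb Z\times(0,\infty)$, independent of the chain, whose intensity on each half-line is $\lambda$ times Lebesgue measure. Denote its law and expectation by $\mathbf P$ and $\mathbf E$. For $\alpha=(i,a,h)\in\Pi$, we call $i$ the *level* of $\alpha$ and set $Z_\alpha(n)=\nu_n^i(a)/h$. The *$j$-th label* of $n$ is the almost surely finite set
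$$A_j(n)=\{\alpha\in\Pi:\ \alpha\text{ has level at least }j,\ Z_\alpha(n)\ge1\}.$$

Call $n$ *clean* if no $\alpha\in\Pi$ satisfies $(1+\kappa)^{-1}<Z_\alpha(n)<1$. The expected number of such $\alpha$ is $\lambda k\kappa=1/4$. Hence
$$\mathbf P(n\text{ is clean})\ge3/4.\tag{6.2}$$

*Step 2. The vectors.* Enumerate the points of $\Pi$ on each half-line in increasing order. The pairs $(j,A)$, where $A$ is a finite set of points of $\Pi$ of level at least $j$, are then indexed by a fixed countable set $\Gamma$. The *ancestors* of $(j,A)$ are the pairs $(i,A')$ with $j<i<k$, where $A'$ consists of the points of $A$ of level at least $i$. In particular, the ancestors of $(j,A_j(m))$ are the pairs $(i,A_i(m))$ with $i>j$.

Let $\sigma=(\sigma_0,\dots,\sigma_{N-1})$ be a sequence of integers with $0\le N\le M$. We say that $\sigma$ *marks* $(j,A)$ if
$$\sigma_t\text{ is clean and }A_j(\sigma_t)=A\quad\text{for some }t\text{ with }2^j-1\le t<N.\tag{6.3}$$
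Let $G(\sigma)\subseteq\Gamma$ be the set of marked pairs that have no marked ancestor. Put $\chi_m(\sigma)=1$ if $\sigma$ marks $(j,A_j(m))$ for some $j$, and $\chi_m(\sigma)=0$ otherwise. Considering the largest such $j$, we see that
$$\chi_m(\sigma)=\sum_{j=0}^{k-1}\mathbf 1_{G(\sigma)}(j,A_j(m)).$$

In the Hilbert space $L^2(\mathbf P;\ell^2(\Gamma))$, define
$$v_m=\sum_{j=0}^{k-1}\mathbf 1_{\{(j,A_j(m))\}},\qquad u_n=\frac1M\sum_{N=1}^M\mathbb E_n\mathbf 1_{G(\xi_0,\dots,\xi_{N-1})}.$$
These vectors are well defined because $|G(\sigma)|\le kM$. Clearly $\|v_m\|^2=k$. By the Markov property,
$$\langle v_m,u_n\rangle=\frac1M\sum_{N=1}^M\mathbf E\,\mathbb E_n\chi_m(\xi_0,\dots,\xi_{N-1}),\qquad\langle v_m,\bar u_n\rangle=\frac1M\sum_{N=1}^M\mathbf E\,\mathbb E_n\chi_m(\xi_1,\dots,\xi_N).\tag{6.4}$$

*Step 3. Proof of (i).* Adding a term at the beginning of a sequence preserves all its marks. Hence
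$$\chi_m(\xi_0,\dots,\xi_{N-1})\ge\chi_m(\xi_1,\dots,\xi_{N-1}).$$
After this substitution, the difference of the two sums in (6.4) telescopes. Since $0\le\chi_m\le1$, we obtain (i).

*Step 4. Proof of (ii).* If $n$ is clean, every sequence beginning with $n$ marks $(0,A_0(n))$. By (6.2) and (6.4), $\langle v_n,u_n\rangle\ge3/4$.

Now suppose that $\chi_n(\xi_1,\dots,\xi_N)=1$. Then $A_j(n)=A_j(\xi_t)$ for some $j$ and some $t\ge L:=2^j$. Every point $(i,a,h)$ of $A_j(\xi_t)$ satisfies $a\le\xi_t\le\xi_L$. Therefore $\Pi$ has no point $(j,a,h)$ with $a>\xi_L$ and $h\le\nu_n^j(a)$. For fixed $j$, the probability of this last event is
$$\mathbb E_n\exp\big(-\lambda\,\nu_n^j\{a:a>\xi_L\}\big).\tag{6.5}$$

Put $T(b)=\mathbb P_n(\xi_L\ge b)$. The chain is strictly decreasing, so $\mathbb P_n(\xi_t>b)\ge T(b)$ for $t<L$. Hence
$$\nu_n^j\{a:a>b\}\ge(1-q_j^L)\,T(b)=T(b)/2 .$$
Moreover, $\mathbb P_n(T(\xi_L)\le\theta)\le\theta$ for every $\theta\in[0,1]$. Thus (6.5) is at most $\int_0^1e^{-\lambda\theta/2}\,d\theta\le2/\lambda$. Summing over $j$, we get $\langle v_n,\bar u_n\rangle\le2k/\lambda=1/4$. This proves (ii).

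*Step 5. A crossing estimate.* Fix $n$ and $\Pi$. For $\alpha\in\Pi$ of level $i$, put $\beta_\alpha=\min\{1,Z_\alpha(n)\}$. Let $V_\alpha$ be the largest number of times in $\{0,\dots,2^{i+1}\}$ at which $Z_\alpha(\xi_t)\ge1$, subject to any two of them being separated by a time at which $Z_\alpha(\xi_t)\le(1+\kappa)^{-1}$.

Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta\ge t)=q_i^t$ for integers $t\ge0$. By (6.1), the process $Z_\alpha(\xi_t)\mathbf 1_{\{\zeta\ge t\}}$ is a nonnegative supermartingale. By the maximal inequality, it reaches $[1,\infty)$ with probability at most $\beta_\alpha$. From a stopping time at which it is at most $(1+\kappa)^{-1}$, it returns to $[1,\infty)$ with conditional probability at most $(1+\kappa)^{-1}$.

The event $\{\zeta\ge2^{i+1}\}$ has probability $1/4$ and is independent of the chain. Therefore $\mathbb P_n(V_\alpha\ge r)\le4\beta_\alpha(1+\kappa)^{1-r}$ for $r\ge1$. In particular,
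$$\mathbb P_n(V_\alpha\ge1)\le4\beta_\alpha,\qquad\mathbb E_nV_\alpha\le8\beta_\alpha/\kappa.\tag{6.6}$$

*Step 6. Proof of (iii).* Keep $n$ and $\Pi$ fixed. The sets $I_j=\{2^j-1,\dots,2^{j+1}-2\}$, $0\le j<k$, partition $\{0,\dots,M-1\}$. Call a time $t$ clean if $\xi_t$ is clean. We say that $(j,A)$ is *visited* if $A_j(\xi_t)=A$ at some clean time $t\in I_j$. Let $\pi(j,A)$ be the $\mathbb P_n$-probability of this event.

Every pair $(j,A)$ in $G(\xi_0,\dots,\xi_{N-1})$ is visited. Indeed, a time $t\ge2^{j+1}-1$ in (6.3) is impossible when $j=k-1$, and would mark an ancestor when $j<k-1$. Consequently,
$$\|u_n\|_{\ell^2(\Gamma)}^2\le\sum_{j,A}\pi(j,A)^2=\mathbb E_n\sum_{(j,A)\text{ visited}}\pi(j,A).\tag{6.7}$$
By (6.6), $\pi(j,A)\le4\beta_\alpha$ for every $\alpha\in A$.

For $\alpha$ of level at least $j$, let $N_{\alpha,j}$ be the number of changes of the indicator of $\{Z_\alpha(\xi_t)\ge1\}$ along the successive clean times in $I_j$. Put $N_{\alpha,j}=0$ for the other $\alpha$. At a clean time, $Z_\alpha(\xi_t)$ is either at least $1$ or at most $(1+\kappa)^{-1}$. Hence
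$$\sum_jN_{\alpha,j}\le2V_\alpha .$$

Fix $j$ and $\theta\in(0,1)$, and list the clean times $t\in I_j$ with $\pi(j,A_j(\xi_t))>\theta$. Suppose that the labels at two consecutive listed times differ. Then some $\alpha$ belongs to exactly one of them. This $\alpha$ satisfies $4\beta_\alpha>\theta$, and it contributes to $N_{\alpha,j}$ between these two times. Therefore
$$\#\{A:(j,A)\text{ is visited},\ \pi(j,A)>\theta\}\le1+\sum_{\alpha:\,4\beta_\alpha>\theta}N_{\alpha,j}.$$
Integrating over $\theta\in(0,1)$ and summing over $j$, we obtain
$$\sum_{(j,A)\text{ visited}}\pi(j,A)\le k+8\sum_{\alpha\in\Pi}\beta_\alpha V_\alpha .$$
By (6.6) and (6.7), it follows that
$$\|u_n\|^2_{\ell^2(\Gamma)}\le k+64\kappa^{-1}\sum_{\alpha\in\Pi}\beta_\alpha^2 .$$
Finally,
$$\mathbf E\sum_{\alpha\in\Pi}\beta_\alpha^2=\lambda\sum_{j,a}\int_0^\infty\min\{1,\nu_n^j(a)/h\}^2\,dh=2\lambda\sum_{j,a}\nu_n^j(a)=16k^2 .$$
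Thus $\|u_n\|^2\le k+2^{15}k^4\le(200k^2)^2$. □

**Lemma 6.2.** *For every integer $k\ge1$, there are a nonempty closed convex set $K_k$ and a countable set $W_k$, both in the unit ball of a separable Hilbert space $X_k$, with the following property. For each $x\in K_k$, there is $y\in K_k$ such that*
$$\inf_{v\in W_k}\langle v,y-x\rangle\ge-2^{-k},\qquad\sup_{v\in W_k}\langle v,y-x\rangle\ge\frac{k^{-5/2}}{800}.$$

*Proof.* Enumerate the finitely supported probability vectors on $\mathbb Z$ with rational entries as $\mu_1,\mu_2,\dots$. Choose integers $n_1<n_2<\cdots$ with $n_i>\max\operatorname{supp}\mu_i$. Let row $n_i$ of $P$ be $\mu_i$, and let $P(n,n-1)=1$ for all other $n$.

Apply Lemma 6.1, and let $K'$ be the closed convex hull of $\{u_n\}$. The points $\bar u_n$ include all rational convex combinations of the $u_n$, so they are dense in $K'$. Given $x\in K'$, choose $n$ with $\sqrt k\,\|x-\bar u_n\|\le1/(4M)$. Then
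$$\langle v_m,u_n-x\rangle\ge-2/M\quad(m\in\mathbb Z),\qquad\langle v_n,u_n-x\rangle\ge1/4 .$$
Let $X_k$ be the closed linear span of all $u_n$ and $v_n$, and put $K_k=(200k^2)^{-1}K'$ and $W_k=\{k^{-1/2}v_m:m\in\mathbb Z\}$. Since $M\ge2^{k-1}$, the required inequalities follow. □

**Theorem 6.1.** *Let $Y$ be the Hilbert space $\mathbb R\oplus\ell^2$, and let $C=\{(t,h):t\ge\|h\|\}$, a cone with nonempty interior and a bounded base. There are a closed convex subset $K$ of the unit ball of a separable Hilbert space and a $1$-Lipschitz mapping $F:K\to2^Y$, satisfying (A1)–(A4), such that*
$$F(tx+(1-t)y)=tF(x)+(1-t)F(y),\quad\forall x,y\in K,\ \forall t\in[0,1],$$
*and, with an absolute constant $c>0$,*
$$\omega_x(\eta)\ge c\,(\log(1/\eta))^{-3},\quad\forall x\in K,\ \forall\eta\in(0,1/4].$$
*In particular, no feasible point, and hence no weak Henig proper solution, satisfies $\omega_x(\eta)=O(\eta^\gamma)$ for any $\gamma>0$.*

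*Proof.* Let $k$ range over $2,4,8,\dots$, and let $X$ be the Hilbert direct sum of the spaces $X_k$. Put $K=\prod_kk^{-1/2}K_k$. This set is closed and convex, and it lies in $B_X$ because $\sum_kk^{-1}=1$. Enumerate $\bigcup_kW_k\subseteq B_X$ as $g_1,g_2,\dots$, and put
$$\tau_m(x)=\tfrac12(1+\langle g_m,x\rangle)\in[0,1],\quad x\in K .$$

Identify $Y^*$ with $Y$, so that $C^*=C$. Let $\{e_m\}$ be the standard basis of $\ell^2$, and put
$$b_m=\frac{(1,e_m)}{\sqrt2}\in C^*,\qquad\psi_m(w)=\max\Big\{0,\ \tfrac98\langle b_m,w\rangle-\|w\|\Big\}.$$
Then $\psi_m(w)\le\|w\|/8$, with equality at the unit vector $w=b_m$. For $m\ne m'$, we have $\frac98\|b_m+b_{m'}\|=\frac98\sqrt3<2$. Hence at most one $\psi_m$ is positive at each $w$. It follows that
$$h_x(w):=\|w\|+\sum_m\tau_m(x)\psi_m(w)=\int_0^1\max\Big\{\|w\|,\ \sup_{m:\,\tau_m(x)>\theta}\tfrac98\langle b_m,w\rangle\Big\}\,d\theta .$$
The integral representation shows that $h_x$ is sublinear, and $\|w\|\le h_x(w)\le\frac98\|w\|$. Define
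$$F(x)=\{a\in Y:\langle w,a\rangle\ge-h_x(w)\ \text{ for all }w\in Y\}.$$
This is a nonempty closed convex subset of $\frac98B_Y$, and $\min_{a\in F(x)}\langle w,a\rangle=-h_x(w)$. Since $h_x$ is affine in $x$, so is $F$. By (2.1),
$$\ell(x,y)=\frac1{16}\max\Big\{0,\ \sup_m\langle g_m,x-y\rangle\Big\}.\tag{6.8}$$
Thus $F$ is $1$-Lipschitz, and (A1)–(A4) hold.

Let $x\in K$ and $0<\eta\le1/4$. Choose $k\in\{2,4,8,\dots\}$ with $\log_2(1/\eta)\le k\le2\log_2(1/\eta)$. Change only the $k$-th component of $x$, according to Lemma 6.2. By (6.8), the resulting point $y\in K$ satisfies
$$\ell(x,y)\le2^{-k}\le\eta,\qquad\ell(y,x)\ge\frac{k^{-1/2}\,k^{-5/2}}{16\cdot800}.$$
Therefore $\omega_x(\eta)\ge(2\log_2(1/\eta))^{-3}/12800$. □

**Remark 6.1.** For a cone with a bounded base, this phenomenon cannot occur in vector optimization. Such a cone admits $w_0\in C^*$ with $w_0(c)\ge\|c\|$ on $C$. Let $F=\{f\}$ be single-valued, and let $x$ minimize $w_0\circ f$ on $K$. If $f(x)-f(y)=c+b$ with $c\in C$, then $\|c\|\le w_0(c)\le\|w_0\|\|b\|$. Hence $\omega_x(\eta)\le(1+\|w_0\|)\eta$.

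**Remark 6.2.** Let $\gamma^*$ be the supremum of the numbers $\gamma$ such that every Lipschitz problem satisfying (A1)–(A4) in a Hilbert decision space has a solution with $\omega_x(\eta)=O((\log(1/\eta))^{-\gamma})$. Theorem 4.1 gives $\gamma^*\ge1/2$. Replacing the weights $k^{-1/2}$ in the proof of Theorem 6.1 by $(2\log_2k)^{-1}$ gives $\gamma^*\le5/2$. The exact value of $\gamma^*$ remains open.
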